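# Lower Bounds for Approximating the Stochastic Power Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic power cover problem, disks centered at sensors are bought in stages to cover a random set of users, and a disk of radius $r$ costs a scenario-dependent multiple of $r^\alpha$. Cao gave an $O(\alpha)$-approximation for two stages and proposed studying more stages. We ask how close to 1 the ratio can be brought, for fixed rational $\alpha\ge1$ and explicitly listed scenarios, assuming the Exponential Time Hypothesis. Our main result is that, with an unrestricted number of stages, no $(1+\varepsilon)$-approximation runs in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$, even on a line. Here $n$ is the input length. We give a matching algorithm for $\alpha>1$ on a line and $\alpha>2$ in the plane. In these ranges the best polynomial-time ratio is $1+\Theta(1/\log\log n)$. For Cao's two-stage problem in the plane, we exclude time $2^{O((1/\varepsilon)^{2-\delta})}n^{O(1)}$ for every $\delta>0$.

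**Keywords:** Power cover · Stochastic optimization · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

The minimum power cover (MPC) problem asks for disks, centered at given sensors, that together contain a given set of users. A disk of radius $r$ consumes power

$$p=c\cdot r^\alpha,$$

where $c>0$ and $\alpha\ge1$, and the total power is to be minimized. Alt et al. [1] showed that the planar problem is NP-hard for $\alpha>1$. Bilò et al. [2] solved it in polynomial time on a line and gave a polynomial-time approximation scheme in the plane.

In stochastic covering, the elements to be covered are revealed gradually, and prices change as information arrives. Ravi and Sinha [3] and Shmoys and Swamy [4] studied two-stage set cover. Swamy and Shmoys [5] treated several stages with a loss proportional to their number, and Srinivasan [6] removed this loss for set cover and vertex cover.

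Cao [7] introduced the two-stage stochastic power cover (SPC) problem, gave a primal-dual $O(\alpha)$-approximation, and named the multi-stage version as a direction for further work. For two stages, an absolute constant ratio follows by combining the threshold rounding of [4] with the rounding for weighted disk cover of Chan et al. [8]. It is therefore natural to ask how closely the optimum can be approached. The only published obstacle that we know of is the NP-hardness inherited from MPC.

For deterministic geometric problems, Marx [9] used the Exponential Time Hypothesis (ETH) to bound the running time of approximation schemes from below. Cáceres, Kisfaludi-Bak and Odak [10] recently gave a framework for such bounds under Gap-ETH. The exponents in these bounds are polynomial in $1/\varepsilon$. We show that several stages of recourse force an exponential exponent. For every fixed rational $\alpha\ge1$, we prove the following.

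- Under ETH, the multi-stage problem on a line has no $(1+\varepsilon)$-approximation in time $2^{2^{o(1/\varepsilon)}}n^{O(1)}$. For a fixed number $T\ge6$ of stages, time $2^{(1/\varepsilon)^{cT}}n^{O(1)}$ is excluded, where $c>0$ depends only on $\alpha$ (Theorem 1).
- Under ETH, the two-stage problem in the plane has no $(1+\varepsilon)$-approximation in time $2^{O((1/\varepsilon)^{2-\delta})}n^{O(1)}$, for any $\delta>0$ (Theorem 2).
- In dimension $d\in\{1,2\}$ with $\alpha>d$, time $2^{2^{O(1/\varepsilon)}}n^{O(1)}$ suffices for any number of stages. For $\alpha>2$, the two-stage exponent 2 is attained, up to a logarithmic factor, on a class that contains our hard instances (Theorem 3).

The main reduction rests on one observation. A purchase consists of a node of the scenario tree and a disk. Suppose that the disks are nested like a tree, and that larger disks are bought in later and rarer situations. Then the purchases form a butterfly network, into which any graph of maximum degree three can be routed along paths of logarithmic length.

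We use several known ideas: butterfly routing [11], edge subdivision for vertex cover [12], and grid shifting [13]. One of the two-stage reductions reads a quadratic form from a sum of random signs, as is done in hardness proofs for operator norms [14].

Section 2 defines the problem. Sections 3 and 4 prove the lower bounds, Sect. 5 gives the algorithm, and Sect. 6 concludes.

## 2 Multi-stage Stochastic Power Cover Problem

Throughout, $\alpha\ge1$ is a fixed rational number, and hidden constants may depend on it. An instance has a set $U$ of users and a set $S$ of sensors, with rational coordinates in $\mathbb R^d$, where $d\in\{1,2\}$. It also has a first-stage set $U_0\subseteq U$ and an explicitly given rooted *scenario tree*, whose $T\ge2$ levels are the *stages*. We write $n$ for the input length.

Each node $v$ has a probability $p_v>0$ and a coefficient $c_v>0$. The root has probability 1, and the probability of an inner node is the sum of those of its children. The *weight* of $v$ is $w_v=p_vc_v$. Each leaf $j$ has a set $U_j\subseteq U$, and each pair $(j,u)$ with $u\in U_j$ is a *demand*.

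A solution buys disks centered at sensors at the nodes of the tree. A disk of radius $r$ bought at $v$ costs $w_vr^\alpha$. It *serves* $(j,u)$ if it contains $u$ and $v$ lies on the path from the root to $j$. If $v$ is the root, we also require $u\in U_0$. All demands must be served, and $OPT$ denotes the least possible cost.

For $T=2$ this is the integer program of [7]. As in that program, each disk is paid for in full. All our hard instances have $U_0=U$.

Let $\tau(G)$ be the size of a minimum vertex cover of a graph $G$, and let $\mathrm{mc}(G)$ be the size of a maximum cut. The next lemma combines Dinur's PCP theorem [15] with the linear-size reductions of [16,17].

**Lemma 1.** *There is a constant $\gamma\in(0,1)$ for which the following two polynomial-time reductions exist. Each maps a 3-CNF formula with $\mu$ clauses to an integer $k$ and a graph $G=(V,E)$ of maximum degree at most 3 on $N\le\mu(\log\mu)^{O(1)}$ vertices.*

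1. *In the first, $\tau(G)\le k$ if the formula is satisfiable, and $\tau(G)>k+\gamma N$ otherwise.*
2. *In the second, $\mathrm{mc}(G)\ge k$ if the formula is satisfiable, and $\mathrm{mc}(G)<k-\gamma N$ otherwise.*

By adding isolated vertices and decreasing $\gamma$, we may assume that $N$ is a sufficiently large perfect square. Under ETH, satisfiability cannot be decided in time $2^{o(\mu)}$ [18]. Hence neither gap problem can be decided in time $2^{O(N^{1-\delta})}$ for any $\delta>0$.

## 3 Lower Bound for the Multi-stage Problem

Let $G$ come from the first reduction of Lemma 1. Choose integers $b\ge5$ and $\ell\ge2$ with $b^{\ell-1}\ge2N$. Let $q$ be the denominator of $\alpha$, and put

$$\Sigma=\{1,\dots,b\},\quad H=2\ell,\quad R=(400b^4)^q,\quad M=R^\alpha,\quad \eta=\frac1{8b^2M^2}.$$

Both $R$ and $M$ are integers. The construction has three steps.

**Step 1: routing the graph.** Greedily find a proper vertex coloring and a proper edge coloring of $G$ with colors in $\Sigma$. Give the vertices distinct codes $\kappa(x)\in\Sigma^\ell$, each ending with the color of $x$. Give the edges distinct codes $\kappa(e)\in\Sigma^\ell$, each beginning with the color of $e$. For an endpoint $x$ of $e$ and a *level* $0\le i\le H$, define the pair of strings

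$$z_i(x,e)=\big(\text{first $i$ letters of }\kappa(e)\kappa(e),\ \ \text{last $H-i$ letters of }\kappa(x)\kappa(x)\big).$$

The pair $z_0(x,e)$ depends only on $x$ and determines it. Likewise, $z_H(x,e)$ depends only on $e$ and determines it. Every other pair determines both $x$ and $e$. Indeed, for $1\le i\le\ell$ it shows $\kappa(x)$ and the color of $e$, and for $\ell\le i<H$ it shows $\kappa(e)$ and the color of $x$.

Replace each edge $e=xy$ by the path

$$z_0(x,e),\ z_1(x,e),\ \dots,\ z_H(x,e)=z_H(y,e),\ \dots,\ z_1(y,e),\ z_0(y,e),$$

then omit $z_\ell(y,e)$ and join its two neighbors. The resulting graph $G'=(V',E')$ is $G$ with every edge subdivided $2H-2$ times. Subdividing an edge twice increases the vertex cover number by one [12], so

$$\tau(G')=\tau(G)+(H-1)|E|,\qquad |V'|\le3NH. \tag{1}$$

The *label* of a vertex of $G'$ is the pair itself. An edge of $G'$ joins a pair $(a,\beta)$ to a pair $(a',\beta')$ one or two levels higher, where $a$ is a prefix of $a'$ and $\beta'$ is a suffix of $\beta$. Its label is $(a',\beta)$. This label determines both endpoints, so all labels are distinct.

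**Step 2: placing the points.** Arrange the strings $\beta$ of length at most $H$ in a tree, where the children of $\beta$ are the strings $\sigma\beta$ with $\sigma\in\Sigma$. The *height* of $\beta$ is $H-|\beta|$. We count a string among its own descendants.

Each string has a sensor $s_\beta$, a user $u_\beta$ and an interval $I_\beta$ on the line. The sensor of the empty string is at 0. For $\beta$ of height $h$, let

$$u_\beta=s_\beta-R^h,\qquad I_\beta=[s_\beta-R^h,\ s_\beta+R^h],$$

and, if $h\ge1$, let

$$s_{\sigma\beta}=s_\beta+\Big(\frac12+\frac{\sigma}{4b}\Big)R^h.$$

**Step 3: building the scenarios.** The inner nodes of the scenario tree are the strings $a$ of length $t\le H$, and $a$ has weight $M^{-t}$. Its children are the strings $a\sigma$ (if $t<H$) and two leaves $a^+$ and $a^-$.

The leaf $a^+$ has weight $(1-\eta)M^{-t}$. The weight of $a^-$ is chosen so that the children of $a$ have total weight $2M^{-t}$. Both leaves then have weight at least $M^{-t}/2$. Setting $c_v=2^{\mathrm{depth}(v)}$ and $p_v=w_v/c_v$ gives valid probabilities, so prices simply double at each of the $H+2$ stages.

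A vertex of $G'$ with label $(a,\beta)$ creates the *vertex demand* $(a^+,u_\beta)$. An edge with label $(a,\beta)$ creates the *edge demand* $(a^-,u_\beta)$. There are no other demands.

**Lemma 2.** *Let $\beta$ have height $h$.*

1. *The user $u_\beta$ is at distance $R^h$ from $s_\beta$ and at least $\frac32R^h$ from every other sensor.*
2. *The interval $I_\beta$ contains the users of all descendants of $\beta$. All other users, and all other intervals of height $h$, are at distance at least $R^{h+1}/(8b)$ from it.*

*Proof.* Since $R\ge16b$, the intervals of the children of a string $\omega$ of height $g$ lie in $[s_\omega+R^g/2,\ s_\omega+R^g]$ and are at least $R^g/(8b)$ apart. In particular, the intervals are nested along the tree.

If $\omega$ is a proper descendant of $\beta$, then $s_\omega\ge s_\beta+R^h/2$. If it is a proper ancestor, then $s_\omega$ and $u_\omega$ are at distance at least $R^{h+1}/2$ from $I_\beta$. If the two strings are unrelated, their lowest common ancestor has height at least $h+1$, so $I_\omega$ is at distance at least $R^{h+1}/(8b)\ge2R^h$ from $I_\beta$. Both claims follow. ∎

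Let $z=(a,\beta)\in V'$ have level $t$. A purchased disk is *regular for $z$* if it is bought at $a$, is centered at $s_\beta$, and has radius in $[R^t,\frac32R^t)$. It costs at least 1. By Lemma 2, it serves the demand labeled $(a',\beta')$ exactly when $a$ is a prefix of $a'$ and $\beta$ is a suffix of $\beta'$.

For a vertex demand, this condition means that the vertex is $z$. For the edge between $z_h(x,e)$ and $z_i(x,e)$, where $h<i$, it means that $h\le t\le i$ and $z=z_t(x,e)$. The omitted pairs are not in $V'$. Thus a disk regular for $z$ serves exactly the demands of $z$ and of its incident edges.

A disk that is regular for no vertex is *irregular*. Give each vertex demand the *value* $1-\eta$, and each edge demand the value $\eta$.

**Lemma 3.** *An irregular disk costs at least the total value of the demands that it serves.*

*Proof.* Suppose that the disk serves some demand, has radius $r$, and is bought at $a$, $a^+$ or $a^-$, where $|a|=t$. Put $\bar r=r/R^t$. The disk costs at least $\bar r^{\alpha}/2$.

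Let $(a',\beta')$ label a served demand, with $i=|a'|$ and $\beta'$ of height $h'$. Then $a'$ extends $a$, and $i-h'\in\{0,1,2\}$. In particular $h'\ge t-2$, so $\bar r\ge R^{-2}$ by Lemma 2. If all users in the disk lie in one interval of height $h$, then for given $i$ and $h'$ the number of served demands is at most

$$b^{(i-t)+(h-h')}. \tag{2}$$

*Case 1: $\bar r<R/(16b)$.* By Lemma 2, all users in the disk have height at most $t$ and lie in one interval of height $t$. By (2), the disk serves at most one vertex demand and at most $2b+3b^2\le4b^2$ edge demands. The edge demands have total value at most $1/(2M^2)\le\bar r^\alpha/2$. So we are done unless a vertex demand is served.

That demand has label $(a,\beta)$ for some $\beta$ of height $t$, and hence $\bar r\ge1$. If the disk is bought at $a^+$, it costs at least $1-\eta$ and serves no edge demand. Otherwise it is bought at $a$. As it is irregular, Lemma 2 gives $\bar r\ge3/2$. It then costs at least $3/2\ge1+1/(2M^2)$.

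*Case 2: $\bar r\ge R/(16b)$.* Choose $g\ge1$ with $R^g\le16b\bar r<R^{g+1}$. By Lemma 2, all users in the disk lie in one interval of height $\min\{t+g,H\}$. There are at most $3(g+3)$ choices of $(i,h')$, so by (2) the disk serves at most $3(g+3)b^{g+2}$ demands. Each has value at most 1. Since $\bar r\ge1$ and $R\ge400b^4$, the cost is at least

$$\frac{\bar r}{2}\ge\frac{R^g}{32b}\ge3(g+3)b^{g+2}. \qquad ∎$$

**Lemma 4.** $OPT=(1-\eta)|V'|+\eta\,\tau(G')$.

*Proof.* Take a minimum vertex cover of $G'$. For each vertex $(a,\beta)$, buy the disk $I_\beta$ at $a$ if the vertex is in the cover, and at $a^+$ otherwise. This solution is feasible and has the stated cost.

Conversely, take any solution. Let $C$ be the set of vertices for which it has a regular disk, and let $f$ be the number of edges of $G'$ with no endpoint in $C$. The demands of these edges, and of the vertices outside $C$, are served by irregular disks. By Lemma 3, the cost is at least

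$$|C|+(1-\eta)(|V'|-|C|)+\eta f=(1-\eta)|V'|+\eta(|C|+f).$$

Adding one endpoint of each of the $f$ edges to $C$ gives a vertex cover, so $|C|+f\ge\tau(G')$. ∎

**Theorem 1.** *For every rational $\alpha\ge1$, there is $c>0$ such that the following hold for multi-stage SPC, even on a line and with $c_v=2^{\mathrm{depth}(v)}$.*

1. *Approximation within $1+c/\log n$ is NP-hard.*
2. *Under ETH, no $(1+\varepsilon)$-approximation scheme runs in time $2^{2^{c/\varepsilon}}n^{O(1)}$.*
3. *Under ETH, no polynomial-time algorithm has ratio $1+c/\log\log n$.*
4. *Under ETH, for each fixed $T\ge6$, no $(1+\varepsilon)$-approximation scheme for at most $T$ stages runs in time $2^{(1/\varepsilon)^{cT}}n^{O(1)}$.*

*Proof.* By (1) and Lemma 4, we have $OPT\le3NH$, and the two cases of Lemma 1 are separated by a gap of $\eta\gamma N$ at a known threshold. Hence they are distinguished by a $(1+\varepsilon)$-approximation with

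$$\varepsilon=\frac{\eta\gamma}{6H}.$$

First take $b=5$ and $\ell=1+\lceil\log_5(2N)\rceil$. The instance is built in polynomial time, $\eta$ is constant, and $\varepsilon=\Theta(1/\log N)$. This proves part 1. For small $c$ we have $2^{c/\varepsilon}\le\sqrt N$, which proves part 2.

For part 3, add users that occur in no scenario until $n=2^{\Theta(\sqrt N)}$. The optimum is unchanged, $\varepsilon=\Theta(1/\log\log n)$, and polynomial time in $n$ is $2^{O(\sqrt N)}$.

For part 4, take $\ell=\lfloor T/2\rfloor-1$ and $b=\max\{5,\lceil(2N)^{1/(\ell-1)}\rceil\}$. The instance has polynomial size and at most $T$ stages. Also $1/\varepsilon=O(Tb^{C})$, where $C$ depends only on $\alpha$. Since $T\le7(\ell-1)$, any $c\le1/(14C)$ gives $(1/\varepsilon)^{cT}=O(\sqrt N)$ for fixed $T$. ∎

## 4 Lower Bound for the Two-stage Problem

Now let $G$ come from the second reduction of Lemma 1, and write $N=L^2$. We give two constructions, one for each side of $\alpha=2$. In both, a *forcing scenario* makes the first stage choose one of two disks for every vertex, and thus choose a cut. The other scenarios measure the size of that cut.

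The root has weight 1. We specify only the weights of the scenarios. They are realized by giving all scenarios the same coefficient, equal to their total weight.

**Lemma 5.** *For $\alpha\ge2$, one can construct in polynomial time a planar two-stage instance with $OPT=O(N)$, such that the two cases of Lemma 1 give optima separated by a gap of $\Omega(\sqrt N)$ at a known threshold.*

*Proof.* In the square $[0,40L]^2$, draw the horizontal and vertical lines at multiples of 20. Put a sensor at each point of these lines whose coordinates are both even. Join consecutive sensors on each line to obtain a bipartite graph $\Gamma$, and put an *edge user* at the midpoint of each edge.

Assign the vertices $x\in V$ distinct junctions $o_x=(40i,40j)$ with $0\le i,j<L$. Call $s_x^+=o_x+(2,0)$ and $s_x^-=o_x+(0,2)$ the *terminals* of $x$. Add a *central user* $g_x=o_x+(2,2)$. It is at distance 2 from these terminals and at least $\sqrt8$ from every other sensor.

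*Standard disks.* Call the unit disks, and the disks of radius 2 at terminals, *standard*. We claim that the users in any disk of radius $r$ can be covered by standard disks whose squared radii sum to at most $r^2$. Since $\alpha\ge2$, this replacement does not increase the cost.

- If $r<\sqrt5$, at most one standard disk, of no larger radius, is needed.
- If $\sqrt5\le r<3$, the edge users are covered by unit disks at the at most four neighbors of the center. At most one central user is present. If $r\ge\sqrt8$, we can afford a further disk of radius 2 for it. If $r<\sqrt8$ and $g_x$ is present, then the center is a terminal of $x$. We then use only its disk of radius 2 and the unit disk at $o_x$.
- If $r\ge3$, put $t=\lfloor r/10\rfloor+1$. The disk meets at most $2t$ lines, and its edge users on each line need at most $r/2+1$ unit disks. It contains at most $t^2$ central users. The squared radii sum to at most $t(r+2)+4t^2$. This is at most $r^2$, because $t=1$ for $r<10$ and $t\le r/5$ otherwise.

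*Scenarios.* The forcing scenario has weight 2 and contains all central users. For each edge $xy$ of $G$, we choose two paths in $\Gamma$, called *wires*. One joins $s_x^+$ to $s_y^-$, and the other joins $s_x^-$ to $s_y^+$.

To route them, let $m_x=o_x+(20,20)$. Connect $s_x^+$ to $m_x$ by going east and then north, and $s_x^-$ to $m_x$ by going north and then east. Connect $m_x$ to $m_y$ horizontally and then vertically. From each resulting walk between two terminals, extract a simple path.

A wire has length $O(L)$ and contains no terminal other than its ends. At most $6L$ wires use a given line for their horizontal middle part, and at most $6L$ use a given line for their vertical middle part. At most six end parts pass through a given sensor. So each sensor lies on at most $18L$ wires. For each wire, create a scenario of weight $\lambda=1/(18L)$ that contains the edge users of that wire.

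*The optimum.* Take an optimal solution consisting of standard disks. Moving purchases from the forcing scenario to the first stage does not increase the cost. So the first stage has a disk of radius 2 at a terminal of every vertex. Keep one such disk per vertex. Replace every other first-stage disk by a unit disk with the same center in each scenario whose wire passes through that center. This preserves feasibility, and it does not increase the cost, because these scenarios have total weight at most 1.

All terminals lie on the same side of the bipartition of $\Gamma$, so a wire $Q$ has an even number $2t_Q$ of edges. A standard disk covers at most two of them. Hence its scenario needs power exactly $t_Q-1$ if both ends were chosen in the first stage, and $t_Q$ otherwise. An edge of $G$ has one wire with both ends chosen if it is cut, and none if it is not. Therefore

$$OPT=2^\alpha N+\lambda\sum_Qt_Q-\lambda\,\mathrm{mc}(G).$$

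This is $O(N)$, and the gap is $\lambda\gamma N=\Omega(\sqrt N)$. ∎

For $\alpha<2$, one large disk would cover this whole construction too cheaply. We instead use a large disk to compare a sum with a threshold.

**Lemma 6.** *The conclusion of Lemma 5 also holds for $1\le\alpha<2$.*

*Proof.* A *gadget* at a point $g$ has sensors $s^\pm=g\pm(1,0)$ and users $g$ and $u^\pm=g\pm(2,0)$. Place $3N$ gadgets on a $2L\times2L$ grid with spacing

$$\Delta=\lceil12(3N)^{1/\alpha-1/2}\rceil.$$

Assign one gadget to each vertex of $G$. The other $2N$ are *padding gadgets*.

Choose an integer $P=\Theta(N^{1/\alpha})$ such that $P^\alpha\ge6N$ and all gadgets lie within distance $P$ of the origin. Put $F=(3P)^\alpha$, and choose a rational $r_*$ with $O(\log N)$ bits such that $B=r_*^\alpha-F\in[N,N+1]$. Add a *hub* sensor at $(2P,0)$, a user $z$ at $(2P+r_*,0)$, and a *spare* sensor at $(5P+r_*,0)$.

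*Standard disks.* These are the unit disks in the gadgets, the spare disk of radius $3P$, and the hub disk of radius $r_*$. The spare disk covers only $z$ and has power $F$. The hub disk covers all users and has power $F+B$. We show that standard disks suffice.

A disk containing $z$ has radius at least $3P$, and at least $r_*$ if it also contains a gadget user. So it can be replaced by the spare disk or the hub disk. Any other useful disk at the hub or spare sensor has power at least $P^\alpha\ge6N$, and can be replaced by all the unit disks.

Finally, consider a disk of radius $r$ at a gadget sensor that does not contain $z$. If $r<3$, at most one unit disk is needed. If $3\le r<\Delta-3$, two suffice. Otherwise, the number of gadgets with a user in the disk is at most

$$\min\{3N,\ (2(r+3)/\Delta+1)^2\}\le\min\{3N,\ (6r/\Delta)^2\}\le(3N)^{1-\alpha/2}(6r/\Delta)^\alpha\le r^\alpha/2,$$

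and we use two unit disks for each of them.

*Scenarios.* The forcing scenario has weight $3/2$ and contains the users $g_x$ for $x\in V$. Orient the edges of $G$ and split them into five matchings $E_1,\dots,E_5$. Let $\Omega\subseteq\{\pm1\}^E$ be a polynomial-size multiset whose uniform distribution gives unbiased, 4-wise independent signs. It can be constructed in polynomial time [19]. Put $J=\lceil\sqrt{8/\gamma}\,\rceil L$, which is at most $N/2$ for large $N$.

For every $i\in\{1,\dots,5\}$, $\sigma\in\Omega$ and $\theta\in\{-J,\dots,J\}$, create a *test scenario* containing

- the user $z$,
- the users $u_x^{\sigma_e}$ and $u_y^{-\sigma_e}$ for each $e=(x,y)\in E_i$, and
- the users $u^+$ of $N-|E_i|-\theta$ padding gadgets.

The test scenarios have equal weights, with total $1/2$.

*The optimum.* There is a solution of cost $N+(F+B)/2<F+B$. Hence an optimal standard solution buys the hub disk neither in the first stage nor in the forcing scenario. Move all purchases of the forcing scenario to the first stage. Keep one unit disk per vertex, and postpone every other first-stage disk to all test scenarios. Neither change increases the cost. The first stage is now a vector $\xi\in\{\pm1\}^V$, where the chosen sensor of $x$ is $s_x^{\xi_x}$.

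An edge $e=(x,y)\in E_i$ leaves one of its two users uncovered if it is not cut by $\xi$, and $1-\sigma_e\xi_x$ of them if it is cut. Let $k_i$ be the number of cut edges in $E_i$, and let $W_i=-\sum\sigma_e\xi_x$, summed over these edges. The test scenario has $N+W_i-\theta$ uncovered gadget users, all in different gadgets. Its optimal power is therefore

$$F+\min\{B,\ N+W_i-\theta\}=F+N-\max\{\theta-W_i,0\}+\zeta,\qquad 0\le\zeta\le1. \tag{3}$$

For an integer $W$, put $\varphi(W)=\sum_{\theta=-J}^J\max\{\theta-W,0\}$. The difference $\frac12(J-W)(J-W+1)-\varphi(W)$ is 0 if $|W|\le J$, and is $\frac12(|W|-J)(|W|-J-1)$ otherwise. So it always lies between 0 and $W^4/(2J^2)$.

By 4-wise independence, $\mathbb EW_i=0$, $\mathbb EW_i^2=k_i$ and $\mathbb EW_i^4\le3k_i^2\le3N^2/4$. As $J^2\ge8N/\gamma$, we obtain

$$2\,\mathbb E\varphi(W_i)=J(J+1)+k_i-e_i,\qquad0\le e_i\le\gamma N/10.$$

Put $\lambda=1/(20(2J+1))$ and $C_0=N+(F+N)/2-5\lambda J(J+1)$. Summing (3) with the scenario weights and minimizing over $\xi$ gives

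$$0\le OPT-\big(C_0-\lambda\,\mathrm{mc}(G)\big)\le\frac{\lambda\gamma N+1}{2}.$$

Thus $OPT=O(N)$, and the gap is at least $(\lambda\gamma N-1)/2=\Omega(\sqrt N)$. ∎

**Theorem 2.** *For every rational $\alpha\ge1$, two-stage SPC in the plane is NP-hard. Under ETH, it has no $(1+\varepsilon)$-approximation scheme running in time $2^{O((1/\varepsilon)^{2-\delta})}n^{O(1)}$, for any $\delta>0$. Both statements hold even if all scenarios have the same coefficient.*

*Proof.* By Lemmas 5 and 6, an approximation with a suitable $\varepsilon=\Theta(1/\sqrt N)$ decides the gap problem. We may assume $\delta<1$, and the stated running time is then $2^{O(N^{1-\delta/2})}$. ∎

## 5 Algorithm Matching the Lower Bounds

Assume that $\alpha>d$. Let $\rho(u)$ be the distance from user $u$ to its nearest sensor. Users with $\rho(u)=0$ can be served for free, so we discard them. The algorithm applies shifting [13] to both scales and positions, with an integer parameter $K\ge2$.

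- `Step 1`: Choose $\theta\in\{0,\dots,K-1\}$ and put $L_i=2^{\theta+iK}$ for $i\in\mathbb Z$. *Band $i$* consists of the users with $L_{i-1}\le\rho(u)<L_i$.
- `Step 2`: Choose $y\in\{0,\dots,K-1\}^d$. Split band $i$ into *groups* using the grid of half-open cubes of side $KL_i$, translated by $L_iy$.
- `Step 3`: For each nonempty group $A$, approximately solve the instance restricted to the users of $A$, as described below. Denote the optimum of this instance by $OPT(A)$.
- `Step 4`: Combine the solutions of the groups, and return the cheapest result over all $(\theta,y)$.

**Lemma 7.** *For some $(\theta,y)$, we have $\sum_AOPT(A)\le(1+O(1/K))\,OPT$.*

*Proof.* In a cube of side $L$, all users with $\rho(u)<L$ can be covered by one disk of radius $3L$, centered at the nearest sensor of any one of them. A disk of radius $r\ge L$ meets at most $(4r/L)^d$ cubes of a grid of side $L$. So its users with $\rho(u)<L$ can be covered, cube by cube, with total power at most

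$$4^d3^\alpha(L/r)^{\alpha-d}\,r^\alpha. \tag{4}$$

Choose $\theta$ and $y$ uniformly at random. Consider a disk of radius $r>0$ that an optimal solution buys at node $v$, and let $L_{i-1}\le r<L_i$. It contains no user from a band above $i$.

Give a copy of the disk, at node $v$, to each group of band $i$ whose cube it meets. In each coordinate, its projection contains at most two multiples of $L_i$, and each is a grid boundary with probability $1/K$. Hence the expected number of copies is at most $(1+2/K)^d$.

For every band $i'<i$, cover the users of that band in the disk as in (4), again at node $v$. Use $L=L_{i'}$ and cubes that refine the grid of the band, so that each new disk is needed by only one group. Each power of two is one of the numbers $L_{i'}$ with probability $1/K$. The expected power of the new disks is thus at most

$$\frac{4^d3^\alpha r^\alpha}{K}\sum_{h:\,2^h\le r}(2^h/r)^{\alpha-d}=O(r^\alpha/K).$$

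Every group receives a feasible solution. Multiplying by $w_v$ and summing over all disks proves the lemma. ∎

**Lemma 8.** *Suppose that $A$ lies in a cube of side $KL$, and $L/\Phi\le\rho(u)<L$ for all $u\in A$. One can construct a family $\mathcal D$ of $(K\Phi)^{O(1)}$ disks, in time polynomial in $n$ and $K\Phi$, with the following property. If a disk of radius $r$ meets $A$, then its users in $A$ lie in one member of $\mathcal D$ of radius at most $(1+3/K)r$.*

*Proof.* Such a disk has $r\ge L/\Phi$. One disk of radius $3KL$ covers all of $A$, so we may assume $r\le3KL$. The relevant sensors then lie in a cube of side $7KL$.

Divide this cube into cubes of side $\Delta=L/(K\Phi)$, and keep one sensor from each nonempty one. Let $\mathcal D$ consist of the disks at kept sensors whose radii are multiples of $\Delta$, up to $3KL+3\Delta$. Moving the center to the kept sensor and rounding up increases the required radius by at most $3\Delta\le3r/K$. ∎

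**Theorem 3.** *Let $d\in\{1,2\}$, and fix a rational $\alpha>d$.*

1. *Multi-stage SPC in $\mathbb R^d$ has a deterministic $(1+\varepsilon)$-approximation running in time $2^{2^{O(1/\varepsilon)}}n^{O(1)}$, for any number of stages.*
2. *For two-stage instances in the plane on which $\max_u\rho(u)/\min_u\rho(u)$ is bounded by a constant, time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}n^{O(1)}$ suffices.*

*Proof.* For part 1, apply Lemma 8 to each group with $\Phi=2^K$, so that $|\mathcal D|=2^{O(K)}$. We find the best solution that uses only $\mathcal D$ by dynamic programming on the scenario tree.

Enumerate the subset of $\mathcal D$ bought at the root. For a non-root node $v$, let $f(v,\mathcal X)$ be the least cost in its subtree, given that its non-root proper ancestors bought the disks in $\mathcal X\subseteq\mathcal D$. Then

$$f(v,\mathcal X)=\min_{\mathcal Y\subseteq\mathcal D}\Big\{w_v\sum_{D\in\mathcal Y}r(D)^\alpha+\sum_{v'\text{ child of }v}f(v',\mathcal X\cup\mathcal Y)\Big\}.$$

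At a leaf, the minimum is restricted to those $\mathcal Y$ that serve its remaining demands in the group. This takes time $2^{O(|\mathcal D|)}n^{O(1)}$, and the powers need only be computed to relative error $1/K$. By Lemmas 7 and 8, the ratio is $1+O(1/K)$. Take $K=\Theta(1/\varepsilon)$.

For part 2, scale the instance so that $1\le\rho(u)<\kappa$ for a constant $\kappa$. By (4) with $L=\kappa$, there is a constant $r_0\ge\kappa$ such that an optimal solution uses only radii below $r_0$. Treat all users as one band with $L=r_0$. The copying argument of Lemma 7 again loses a factor of at most $(1+2/K)^2$.

A group can be covered by $K^2$ disks of radius $3r_0$, and every useful disk has radius at least 1. Hence an optimal solution of the group buys $O(K^2)$ disks at each node. Lemma 8 with $\Phi=r_0$ gives $K^{O(1)}$ candidate disks. Enumerate the first-stage subsets of size $O(K^2)$ and, separately for each scenario, the second-stage subsets of that size. This takes time $K^{O(K^2)}n^{O(1)}$. ∎

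The instances of Lemma 5 have $\rho(u)\in\{1,2\}$. So for $\alpha>2$, the exponent 2 in Theorem 2 is the correct one for the class in part 2, whenever the constant bound is at least 2.

**Corollary 1.** *Assume ETH, and fix a rational $\alpha>1$ on the line or $\alpha>2$ in the plane. The best ratio achievable in polynomial time for multi-stage SPC is $1+\Theta(1/\log\log n)$.*

*Proof.* The lower bound is part 3 of Theorem 1. For the upper bound, apply part 1 of Theorem 3 with $\varepsilon=C/\log\log n$ for a large constant $C$. ∎

## 6 Conclusions

Under ETH, approximating multi-stage stochastic power cover requires a doubly exponential dependence on $1/\varepsilon$. This holds even on a line, where the deterministic problem is solvable in polynomial time, and it is tight when $\alpha$ exceeds the dimension. In the plane, two stages already require an exponent that is nearly quadratic in $1/\varepsilon$.

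We have not given matching algorithms for $\alpha\le d$, for general two-stage instances, or for a fixed number $T$ of stages. In particular, it would be interesting to know whether time $2^{(1/\varepsilon)^{O(T)}}n^{O(1)}$ suffices.
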